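# CONSISTENCY OF STEADY-STATE GRADIENT ESTIMATES UNDER INTEGRABILITY OF THE DERIVATIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study infinitesimal perturbation analysis (IPA) for locally Lipschitz recursions whose i.i.d. inputs are absolutely continuous in a scalar parameter. Suppose there is a closed atom that, at each parameter value, is reached from every state and has a finite mean return time. We show that IPA is strongly consistent at almost every parameter value whenever the steady-state mean norm of the derivative is integrable over the parameter. No convexity, contraction or uniform bound on cycle lengths is needed. Under additional hypotheses we treat a prescribed parameter value, and also Harris chains with a parameter-free minorization. For monotone recursions with finite steady-state means, the integrability condition holds automatically. M/G/1 examples show that no sublinear integral condition can replace it.

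## 1 INTRODUCTION

IPA estimates the derivative of a steady-state mean $w(\theta)$ by averaging sample-path derivatives along one long run. Regeneration usually makes the average converge. The harder question is whether its limit is $w'(\theta)$.

The closest earlier work is Glasserman and Glynn (1992), on Lipschitz recursions that return to the origin. Their Theorem 3.4, following Hu (1992), gives consistency at almost every $\theta$ under convexity. Their Theorem 3.5 asserts the same conclusion when a Lipschitz modulus is at most one and the mean cycle length is bounded in $\theta$. Other conditions for regenerative systems appear in Heidelberger et al. (1988), Glasserman (1993) and Homem-de-Mello (2001). Flynn (2018) proves the steady-state IPA identity for $C^2$ recursions that contract in mean square. Dong, Light and Tong (2026) obtain error bounds that allow local expansion; their general theory assumes the identity, which they verify in particular models.

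Let $m(\theta)$ be the steady-state mean norm of the sample-path derivative. For locally Lipschitz recursions with i.i.d. absolutely continuous inputs, we prove the following.

- If a fixed closed atom is positive Harris recurrent at every $\theta$, then $\int m(\theta)\,d\theta<\infty$ alone makes $w$ absolutely continuous and IPA consistent almost everywhere. This is our main result, Theorem 2.5.
- Consistency holds at a prescribed $\theta$ under uniform integrability, almost sure differentiability, and a Jacobian that vanishes with positive probability (Theorem 2.6).
- The atom can be replaced by a parameter-free minorization on an open set, given almost sure differentiability and an absolute version of the integrability condition (Theorem 3.1).
- In both settings, integrability is automatic for monotone recursions with finite steady-state means (Corollary 3.2).

Finiteness of $m$ at each $\theta$ is not enough. Theorem 4.1 gives an M/G/1 queue with $m$ finite everywhere in which IPA has the wrong limit on a set of nearly full measure. This queue is also a counterexample to Theorem 3.5 of Glasserman and Glynn (1992) as stated. Our results rely on regeneration, so they do not subsume Flynn's theorem, which relies on contraction instead.

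## 2 STEADY-STATE IPA WITH AN ATOM

After describing the estimates, we show that they regenerate at almost every parameter value. We then introduce couplings between parameter values and use them to prove consistency.

### 2.1 The Estimates

Let $S\subseteq\mathbb R^d$ be closed, let $\|\cdot\|$ be the $\ell^1$ norm, and consider

$$W_{n+1}(\theta)=\phi(W_n(\theta),U_n(\theta)),\qquad n\ge0,\quad \theta\in[a,b].\tag{1}$$

Two conditions are in force throughout.

**(A1)** The $U_n$ are i.i.d. random absolutely continuous functions from $[a,b]$ to $\mathbb R^l$. The initial state $W_0$ is an independent random absolutely continuous function with values in $S$.

**(A2)** The map $\phi:\mathbb R^d\times\mathbb R^l\to\mathbb R^d$ is locally Lipschitz and, a.s., $\phi(S,U_0(\theta))\subseteq S$ for all $\theta$.

Each $W_n$ is then absolutely continuous, as is $f\circ W_n$ for Lipschitz $f$. By Fubini's theorem, for almost every $\theta$ these functions are a.s. differentiable at $\theta$. A derivative that does not exist is assigned the value zero.

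Let $P_\theta$ be the transition kernel of (1). In every setting below it has a unique invariant probability $\pi_\theta$. A *performance function* is a Lipschitz $f:\mathbb R^d\to\mathbb R$ that is $\pi_\theta$-integrable for every $\theta$. Put $w(\theta)=\pi_\theta f$. We say that *IPA is consistent for $f$* if $w$ is absolutely continuous and, for almost every $\theta$,

$$\frac1n\sum_{i=1}^{n}(f\circ W_i)'(\theta)\to w'(\theta)\quad\text{a.s.}\tag{2}$$

For bounded continuous $g$, the map $(\theta,x)\mapsto P_\theta g(x)$ is continuous. This has two standard consequences.

**(F1)** Every weak limit point of $n^{-1}\sum_{i=1}^n\mu P_\theta^i$ is invariant for $P_\theta$.

**(F2)** If $\theta_j\to\theta$, each $\mu_j$ is invariant for $P_{\theta_j}$, and $\mu_j\Rightarrow\mu$, then $\mu$ is invariant for $P_\theta$.

Both facts also apply to several copies of (1), run at different parameter values with the same input functions.

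### 2.2 Regeneration

Our recurrence condition is imposed separately at each parameter value.

**(A3)** There is a nonempty closed set $A\subseteq S$ such that:

i) a.s., for every $\theta$, the map $\phi(\cdot,U_0(\theta))$ is constant on $A$;

ii) for every $\theta$, the chain reaches $A$ a.s. from each state, and the return time from $A$ has finite mean.

Part i) holds trivially when $A$ is a single point, such as the empty state of a queue.

Fix $x_*\in A$, and let $X_n$ solve (1) with $X_0\equiv x_*$. Put

$$\tau(\theta)=\min\{n\ge1:X_n(\theta)\in A\},\qquad p(\theta)=1/E\tau(\theta).$$

For a sequence $H=(H_n)$, write $\langle H\rangle_\theta=p(\theta)\,E\sum_{n=1}^{\tau(\theta)}H_n(\theta)$. The cycle formula (Asmussen 2003) gives the unique invariant probability:

$$\pi_\theta g=\langle g(X)\rangle_\theta,\qquad \pi_\theta(A)=p(\theta).\tag{3}$$

Define

$$m(\theta)=\langle\|X'\|\rangle_\theta,\qquad \gamma(\theta)=\langle(f\circ X)'\rangle_\theta.\tag{4}$$

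The second quantity is defined wherever the first is finite, and $|\gamma|\le\operatorname{Lip}(f)\,m$.

Regeneration of derivatives is the subject of Glasserman (1993). If a null set of parameters may be discarded, it requires no further hypothesis.

**Lemma 2.1.** *Assume (A1)–(A3) and let $f$ be Lipschitz. The following hold for almost every $\theta$.*

*i) Almost surely, $n^{-1}\sum_{i=1}^n\|W_i'(\theta)\|\to m(\theta)\in[0,\infty]$. If $m(\theta)<\infty$, the left side of (2) converges a.s. to $\gamma(\theta)$.*

*ii) Let $H_n$ be a fixed measurable function of $(X_n,X_n',(f\circ X_n)')(\theta)$, with $\langle|H|\rangle_\theta<\infty$. Then*

$$\sup_{n\ge1}E|H_n|\le\frac{\langle|H|\rangle_\theta}{p(\theta)},\qquad \frac1n\sum_{i=1}^nEH_i\to\langle H\rangle_\theta.\tag{5}$$

*For functions of $X_n(\theta)$ alone, (5) holds at every $\theta$.*

**Proof.** Let $X^{(k)}$ be the solution started from $x_*$ with inputs $U_k,U_{k+1},\dots$. For $n\ge1$, the functions $W_{k+n}$ and $X_n^{(k)}$ agree on $\{\theta:W_k(\theta)\in A\}$. Two absolutely continuous functions have equal derivatives almost everywhere on a set where they agree. The same applies to their compositions with $f$.

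By Fubini's theorem, for almost every $\theta$ we therefore have, a.s., for all $k\ge0$ and $n\ge1$,

$$(W_{k+n},W_{k+n}',(f\circ W_{k+n})')(\theta)=(X_n^{(k)},(X_n^{(k)})',(f\circ X_n^{(k)})')(\theta)$$

on the event $W_k(\theta)\in A$. The visits to $A$ are stopping times, so they divide the sequence of triples into i.i.d. cycles, after a finite delay. Part i) is now the regenerative strong law.

For ii), apply this to $X$ and decompose at the last visit to $A$ before time $n$:

$$EH_n=\sum_{k=1}^nP(X_{n-k}(\theta)\in A)\,E[H_k;\tau(\theta)\ge k].$$

The same identity holds for $|H_n|$. The probabilities in the sum are at most one and have Cesàro limit $p(\theta)$, which gives (5). For functions of the state alone, no parameters need to be discarded. □

Condition (A3) allows $\inf_\theta p(\theta)=0$. The next lemma supplies the regularity that we use in place of a lower bound.

**Lemma 2.2.** *Under (A1)–(A3), $p$ is upper semicontinuous. If $\theta_j\to\theta$ and $p(\theta_j)\to p(\theta)$, then $\pi_{\theta_j}\Rightarrow\pi_\theta$.*

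**Proof.** For open $O\subseteq\mathbb R^d$, (3) gives

$$\frac{\pi_\theta(O)}{p(\theta)}=\sum_{n\ge1}P\big(X_1(\theta),\dots,X_{n-1}(\theta)\notin A,\ X_n(\theta)\in O\big).$$

Since $A$ is closed and the $X_n$ are continuous, Fatou's lemma shows that the right side is lower semicontinuous in $\theta$. Taking $O=\mathbb R^d$ proves the first claim. The second follows from the portmanteau theorem. □

### 2.3 Stationary Couplings

We assume (A1)–(A3) in this subsection. For $\alpha\le\beta$, the pair $(W_n(\alpha),W_n(\beta))$ is a Markov chain on $S\times S$. Let $\mathcal J(\alpha,\beta)$ be its set of invariant probabilities. Every member has marginals $\pi_\alpha$ and $\pi_\beta$. The set is convex, nonempty by (F1), and weakly compact by (F2).

For $L\ge0$, define

$$c_{\alpha\beta}(x,y)=\big(\|x-y\|-L(\beta-\alpha)\big)^+,\qquad m_L(\theta)=\big\langle(\|X'\|-L)^+\big\rangle_\theta,$$

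$$D_L(\alpha,\beta)=\min_{\Pi\in\mathcal J(\alpha,\beta)}\Pi c_{\alpha\beta}.$$

The map $\Pi\mapsto\Pi c_{\alpha\beta}$ is affine and lower semicontinuous. Its minimizers thus form a nonempty compact face, so the minimum is attained at an extreme point. The quantity $D_0$ is in the spirit of the stationary-coupling distance of Gray, Neuhoff and Shields (1975). Positive values of $L$ are needed only for Section 2.5.

The following lemma is the analogue of (5) for pairs.

**Lemma 2.3.** *Let $\Pi$ be extreme in $\mathcal J(\alpha,\beta)$, with $q=\Pi(A\times A)>0$. For $g\in L^1(\Pi)$,*

$$\sup_{n\ge1}E|g(X_n(\alpha),X_n(\beta))|\le\frac{\Pi|g|}{q},\qquad \frac1n\sum_{i=1}^nEg(X_i(\alpha),X_i(\beta))\to\Pi g.\tag{6}$$

**Proof.** Let $Q$ be the kernel of the pair chain, and let $\mu$ be the law of $(X_1(\alpha),X_1(\beta))$. Every transition from $A\times A$ has law $\mu$, so $\Pi=\Pi Q\ge q\mu$. Hence $\mu Q^{n-1}\le\Pi/q$, which is the first claim.

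An extreme invariant probability is ergodic, so $n^{-1}\sum_{i<n}Q^ig\to\Pi g$ in $L^1(\Pi)$. Integrating against $\mu\le\Pi/q$ gives the second claim. □

Suppose now that $\int_a^bm<\infty$. Fix $L\ge0$ and a bounded $f$ with $\operatorname{Lip}(f)\le1$. Call a pair $\alpha\le\beta$ *good* if

$$D_L(\alpha,\beta)\le\int_\alpha^\beta m_L(\theta)\,d\theta\tag{7}$$

and

$$\pi_\beta f-\pi_\alpha f=\int_\alpha^\beta\gamma(\theta)\,d\theta.\tag{8}$$

For a good pair, every minimizer $\Pi$ satisfies

$$\int\|x-y\|\,d\Pi\le\int_\alpha^\beta(m+L)\,d\theta.\tag{9}$$

**Lemma 2.4.** *i) If the pairs $(\alpha,\beta)$ and $(\beta,\zeta)$ are good, so is $(\alpha,\zeta)$.*

*ii) If the pairs $(\alpha_j,\beta)$ are good and $\alpha_j\downarrow\alpha$, then $(\alpha,\beta)$ is good. The same holds for increasing limits of the right endpoint.*

**Proof.** i) Relation (8) is additive. For (7), glue minimizers for the two pairs along their common marginal $\pi_\beta$. Run the chain at the three parameters from the resulting law on $S^3$. The two adjacent pair marginals do not change with time. By tightness and (F1), some invariant law on $S^3$ has these same pair marginals. Integrate

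$$c_{\alpha\zeta}(x,z)\le c_{\alpha\beta}(x,y)+c_{\beta\zeta}(y,z)$$

against that law.

ii) Let $\Pi_j$ be a minimizer for $(\alpha_j,\beta)$. The second marginals are all $\pi_\beta$, and (9) bounds $\int\|x-y\|\,d\Pi_j$, so the sequence is tight. By (F2), a subsequential limit $\Pi$ belongs to $\mathcal J(\alpha,\beta)$. In particular, $\pi_{\alpha_j}\Rightarrow\pi_\alpha$ along the subsequence, and (8) passes to the limit. Since $c_{\alpha\beta}\le c_{\alpha_j\beta}$, lower semicontinuity gives (7). The other endpoint is symmetric. □

### 2.4 Consistency

When $m/p$ is integrable, (8) follows directly from (5) and dominated convergence. The main theorem removes the factor $1/p$.

The proof combines Baire's theorem with a decomposition over the gaps of a closed set, a device from the theory of the Denjoy integral (Saks 1937). Its probabilistic step shows that the chains at the two ends of a gap regenerate *together* at a rate bounded away from zero. We use Baire's theorem in the following form: on a nonempty compact metric space, a real function that is semicontinuous, or is a pointwise limit of continuous functions, has a point of continuity.

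**Theorem 2.5.** *Assume (A1)–(A3) and*

$$\int_a^bm(\theta)\,d\theta<\infty.$$

*Then IPA is consistent for every performance function. Moreover, (7) and (8) hold for all $\alpha\le\beta$ in $[a,b]$ and all $L\ge0$.*

**Proof.** Fix $L\ge 0$, and first take $f$ bounded with $\operatorname{Lip}(f)\le1$. Let $F$ be the set of points having no neighborhood in $[a,b]$ within which all pairs are good. This set is closed.

If $[\alpha,\beta]$ misses $F$, compactness and Lemma 2.4 i) show that the pair $(\alpha,\beta)$ is good. By Lemma 2.4 ii), it is enough that no point of $F$ lie strictly between $\alpha$ and $\beta$. We suppose that $F$ is nonempty and derive a contradiction.

*Step 1: choice of a neighborhood.* By Lemma 2.2 and Baire's theorem, the restriction of $p$ to $F$ is continuous at some $\theta_*\in F$. Put $p_*=p(\theta_*)>0$. Lemma 2.2 also gives $\pi_\theta\Rightarrow\pi_{\theta_*}$ as $\theta\to\theta_*$ within $F$.

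Let $A^\delta$ be the closed $\delta$-neighborhood of $A$. Since $A$ is closed, we can choose $\delta>0$ with $\pi_{\theta_*}(A^\delta)<9p_*/8$. Then choose an interval $I$, a neighborhood of $\theta_*$ in $[a,b]$, such that $\int_I(m+L)\,d\theta\le\delta p_*/8$ and

$$p(\theta)\ge\tfrac78p_*,\qquad \pi_\theta(A^\delta)\le\tfrac98p_*\qquad(\theta\in F\cap I).$$

*Step 2: joint regeneration across a gap.* Let $\alpha<\beta$ be points of $F\cap I$ with no point of $F$ between them. This pair is good. Let $\Pi$ be an extreme minimizer for it. By (9) and Markov's inequality,

$$\Pi(x\in A,\ y\notin A)\le\Pi(\|x-y\|>\delta)+\pi_\beta(A^\delta\setminus A)\le\frac{p_*}{8}+\frac{p_*}{4}.$$

Since $\Pi(x\in A)\ge7p_*/8$, we obtain

$$\Pi(A\times A)\ge p_*/2.\tag{10}$$

*Step 3: summation over the gaps.* Take $s<t$ in $F\cap I$ and put $K=F\cap[s,t]$. Let the components of $[s,t]\setminus K$ have endpoints $\alpha_j<\beta_j$. Every absolutely continuous function $z$ satisfies

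$$z(t)-z(s)=\int_Kz'(\theta)\,d\theta+\sum_j[z(\beta_j)-z(\alpha_j)].\tag{11}$$

From (5), (6), (9) and (10), for all $n\ge1$,

$$\begin{aligned}
E\|X_n'(\theta)\|&\le\frac{2}{p_*}\,m(\theta)\quad\text{for a.e. }\theta\in K,\\
E\|X_n(\beta_j)-X_n(\alpha_j)\|&\le\frac2{p_*}\int_{\alpha_j}^{\beta_j}(m+L)\,d\theta.
\end{aligned}\tag{12}$$

The first bound is integrable over $K$, and the second is summable in $j$.

Apply (11) to $z=f\circ X_i$, take expectations, and average over $1\le i\le n$. By (5), (12) and dominated convergence,

$$\pi_tf-\pi_sf=\int_K\gamma\,d\theta+\sum_j(\pi_{\beta_j}f-\pi_{\alpha_j}f)=\int_s^t\gamma\,d\theta.$$

The last equality holds because each pair $(\alpha_j,\beta_j)$ is good.

Next apply (11) to $z=X_i$. Since $t-s$ is the measure of $K$ plus $\sum_j(\beta_j-\alpha_j)$,

$$c_{st}(X_i(s),X_i(t))\le\int_K(\|X_i'\|-L)^+\,d\theta+\sum_jc_{\alpha_j\beta_j}(X_i(\alpha_j),X_i(\beta_j)).$$

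Using (5), (6), (12) and dominated convergence again gives

$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^nEc_{st}(X_i(s),X_i(t))\le\int_Km_L\,d\theta+\sum_jD_L(\alpha_j,\beta_j)\le\int_s^tm_L\,d\theta.$$

The averaged laws of $(X_i(s),X_i(t))$ are tight, because (5) bounds their marginals by multiples of $\pi_s$ and $\pi_t$. By (F1), a limit point lies in $\mathcal J(s,t)$. Lower semicontinuity now gives (7), so $(s,t)$ is good.

*Step 4: conclusion.* Take any $\alpha\le\beta$ in $I$. If $[\alpha,\beta]$ misses $F$, the pair is good. Otherwise, let $s$ and $t$ be the first and last points of $F\cap[\alpha,\beta]$. The pairs $(\alpha,s)$, $(s,t)$ and $(t,\beta)$ are good, a pair with equal endpoints being good by the diagonal coupling. Hence $(\alpha,\beta)$ is good by Lemma 2.4 i).

All pairs in $I$ are therefore good, which contradicts $\theta_*\in F$. Thus $F$ is empty, and every pair in $[a,b]$ is good.

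By scaling, (8) holds for all bounded Lipschitz functions. For a general performance function $f$, apply it to $k\tanh(f/k)$ and let $k\to\infty$. Dominated convergence applies on the left with bound $|f|$, and on the right with bound $\operatorname{Lip}(f)\|X_n'\|$. So (8) holds for $f$. Consequently $w$ is absolutely continuous with $w'=\gamma$ almost everywhere, and Lemma 2.1 gives (2). □

### 2.5 Consistency at a Given Parameter

A simulation is run at one parameter value, so it is useful to know when that value is not exceptional. Fix $\theta$, and let $(\tilde W_n,U_n)$, $n\in\mathbb Z$, be the stationary version of (1) at $\theta$. It is ergodic because $\pi_\theta$ is unique. The local smoothness condition is

**(A4)** Almost surely, $U_0$ is differentiable at $\theta$ and $\phi$ is differentiable at $(\tilde W_0,U_0(\theta))$.

With $D_w\phi$ and $D_u\phi$ denoting the two partial Jacobians, put

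$$J_n=D_w\phi(\tilde W_n,U_n(\theta)),\qquad B_n=D_u\phi(\tilde W_n,U_n(\theta))\,U_n'(\theta),$$

$$R_{n,k}=J_{n-1}\cdots J_{n-k}B_{n-k-1},\qquad \tilde V_n=\sum_{k\ge0}R_{n,k},\tag{13}$$

where $R_{n,0}=B_{n-1}$. When the series converges, $\tilde V$ is a stationary solution of the IPA recursion $V_{n+1}=J_nV_n+B_n$.

The condition $P(J_0=0)>0$ in the next theorem is condition (9) of Glasserman and Glynn (1992). No continuity of any derivative is assumed.

**Theorem 2.6.** *Assume (A1)–(A3). At $\theta=\theta_0$, assume (A4) and $P(J_0=0)>0$. Let $f$ be a performance function that is differentiable $\pi_{\theta_0}$-almost everywhere, and suppose that all $W_n$ and $f\circ W_n$ are a.s. differentiable at $\theta_0$. If*

$$\varepsilon(L):=\limsup_{h\to0}\frac1h\int_{\theta_0}^{\theta_0+h}m_L(\theta)\,d\theta\longrightarrow0\quad\text{as }L\to\infty,\tag{14}$$

*then $w'(\theta_0)$ exists and (2) holds at $\theta_0$. At $a$ and $b$, limits and derivatives are one-sided.*

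**Proof.** We may take $\operatorname{Lip}(f)\le1$. By ergodicity, $J_n=0$ infinitely often in both time directions, so the series (13) has finitely many nonzero terms. Put $G_n=\nabla f(\tilde W_n)\tilde V_n$.

Fix $L$ with $\varepsilon(L)<\infty$. Since $m\le m_L+L$, Theorem 2.5 applies on a neighborhood of $\theta_0$. For small $h$, choose $Y_0^h$ so that $(\tilde W_0,Y_0^h)$ is a minimizing coupling for the parameters $\theta_0$ and $\theta_0+h$, independent of $(U_n)_{n\ge0}$. Let $Y_n^h$ evolve by (1) at $\theta_0+h$, and set

$$\Delta_n^h=\frac{Y_n^h-\tilde W_n}{h},\qquad G_n^h=\frac{f(Y_n^h)-f(\tilde W_n)}{h}.$$

The laws of these variables do not depend on $n$. By (7),

$$\limsup_{h\to0}E(|G_0^h|-L)^+\le\limsup_{h\to0}E(\|\Delta_0^h\|-L)^+\le\varepsilon(L).\tag{15}$$

In particular, $\Delta_n^h$ is bounded in probability as $h\to0$. Differentiability then gives, for each fixed $n$,

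$$\Delta_{n+1}^h=J_n\Delta_n^h+B_n+o_P(1),\qquad G_n^h=\nabla f(\tilde W_n)\Delta_n^h+o_P(1).$$

Therefore

$$G_n^h-G_n=\nabla f(\tilde W_n)J_{n-1}\cdots J_0(\Delta_0^h-\tilde V_0)+o_P(1).$$

The first term on the right vanishes unless $J_0,\dots,J_{n-1}$ are all nonzero, an event whose probability tends to zero. Letting $h\to0$ and then $n\to\infty$, and using stationarity, gives $G_0^h\Rightarrow G_0$.

By (15) and Fatou's lemma, $E(|G_0|-L)^+\le\varepsilon(L)$, so $G_0$ is integrable. Truncating $G_0^h$ and $G_0$ at $\pm L$ yields

$$\limsup_{h\to0}\left|\frac{w(\theta_0+h)-w(\theta_0)}h-EG_0\right|\le2\varepsilon(L).$$

Letting $L\to\infty$ proves $w'(\theta_0)=EG_0$.

Finally, let $T$ be the first visit of $W(\theta_0)$ to $A$. The sequence $(W_{T+n}(\theta_0),U_{T+n})_{n\ge1}$ has the law of $(\tilde W_n,U_n)_{n\ge1}$ given $\tilde W_0\in A$, an event of positive probability. The chain rule thus applies along it. After the first zero Jacobian, the simulated and stationary derivatives are the same function of the respective sequences. The ergodic theorem for $G_n$ now gives (2). □

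Condition (14) holds at every $\theta_0$ if $\langle\|X'\|^{1+\eta}\rangle_\theta$ is essentially bounded for some $\eta>0$, since $(t-L)^+\le t^{1+\eta}/L^\eta$.

## 3 HARRIS CHAINS AND MONOTONE RECURSIONS

We next treat chains that regenerate only through splitting, so that their derivatives need not regenerate at all. We then identify a class of recursions for which integrability does not have to be checked.

### 3.1 Harris Chains

In place of (A3), we use a minorization of the kind that Glasserman and Glynn (1992) impose for likelihood ratio estimates.

**(A5)** Each $P_\theta$ has a unique invariant probability $\pi_\theta$. There are an open set $O\subseteq\mathbb R^d$, an integer $r\ge1$, a constant $\lambda>0$ and a probability $\nu$ on $S$ such that, for every $\theta$,

$$\pi_\theta(O)>0,\qquad P_\theta^r(x,\cdot)\ge\lambda\nu\quad(x\in O\cap S).$$

The role of $m$ is played by the absolute version of the series (13):

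$$M(\theta)=\sum_{k\ge0}E\|R_{0,k}\|.$$

This involves only the stationary chain, and only the directions in which the parameter perturbs it.

**Theorem 3.1.** *Assume (A1), (A2) and (A5), and assume (A4) for almost every $\theta$. Let $W_0$ be constant in $\theta$, with law $\nu$. If $\int_a^bM(\theta)\,d\theta<\infty$, then IPA is consistent for every $C^1$ performance function.*

**Proof.** Invariance gives $\pi_\theta\ge\lambda\pi_\theta(O)\nu$. Hence the law of $(W_n(\theta),U_n)_{n\ge0}$ has a density bounded by $1/(\lambda\pi_\theta(O))$ with respect to the stationary law. By the ergodic theorem, $n^{-1}\sum_{i=1}^nEg(W_i(\theta))\to\pi_\theta g$ for every $\theta$ and every bounded continuous $g$. In particular, $\theta\mapsto\pi_\theta g$ is a pointwise limit of continuous functions.

Fix $\theta$ satisfying (A4) and $M(\theta)<\infty$. In the stationary chain, the derivative started from zero is $V_n=\sum_{k<n}R_{n,k}$. We have $E\|V_n\|\le M(\theta)$ and

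$$\|V_n-\tilde V_n\|\le\sum_{k\ge N}\|R_{n,k}\|\qquad(n\ge N).$$

The right side is stationary in $n$, and its mean tends to zero as $N\to\infty$. The ergodic theorem therefore gives

$$\frac1n\sum_{i=1}^n\nabla f(\tilde W_i)V_i\to\gamma(\theta):=E[\nabla f(\tilde W_0)\tilde V_0]\quad\text{a.s. and in }L^1.$$

The bounded density transfers the chain rule and both modes of convergence to the run started from $\nu$. It also gives

$$E\|W_n'(\theta)\|\le\frac{M(\theta)}{\lambda\pi_\theta(O)}.\tag{16}$$

It remains to prove (8). In this proof, call a pair good if (8) holds for all bounded Lipschitz $C^1$ functions, and define $F$ as in Theorem 2.5. By Fubini's theorem, (16) and dominated convergence, all pairs are good in any interval on which $\pi_\theta(O)$ is bounded away from zero.

Suppose no point of $F$ lies strictly between $\alpha$ and $\beta$. By compactness and additivity, every pair $s<t$ strictly between them is good, so

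$$|\pi_tg-\pi_sg|\le\operatorname{Lip}(g)\int_s^tM\,d\theta.\tag{17}$$

By mollification, this holds for all bounded Lipschitz $g$. Thus $\pi_s$ is Cauchy in the bounded Lipschitz metric as $s$ approaches either endpoint. That metric is complete on the probabilities on $S$. By (F2) and uniqueness, the limits are $\pi_\alpha$ and $\pi_\beta$. Hence $(\alpha,\beta)$ is good and satisfies (17).

Suppose $F$ is nonempty. Choose a Lipschitz $C^1$ function $\chi$ with $0\le\chi\le1$ and $\{\chi>0\}=O$. Put $q(\theta)=\pi_\theta\chi$, so that $0<q(\theta)\le\pi_\theta(O)$. By Baire's theorem, the restriction of $q$ to $F$ is continuous at some $\theta_*\in F$.

For $\theta\notin F$, let $\alpha$ be the point of $F$ nearest to $\theta$ in the closed segment joining $\theta_*$ to $\theta$. By (17),

$$|q(\theta)-q(\theta_*)|\le|q(\alpha)-q(\theta_*)|+\operatorname{Lip}(\chi)\left|\int_\alpha^\theta M\right|.$$

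So $q$ is continuous at $\theta_*$ as a function on $[a,b]$. Then $\pi_\theta(O)$ is bounded away from zero near $\theta_*$, which contradicts $\theta_*\in F$.

Thus every pair is good. Truncation by $k\tanh(f/k)$ extends (8) to all $C^1$ performance functions, as in Theorem 2.5, and (2) follows. □

### 3.2 Monotone Recursions

When paths increase with the parameter, their total variation is determined by their endpoints. Fatou's lemma then supplies the integrability that the theorems require.

**Corollary 3.2.** *Assume (A1) and (A2). Suppose that $\phi$ is nondecreasing in every coordinate and that $U_0$ is a.s. componentwise nondecreasing.*

*i) If (A3) holds and $\pi_a,\pi_b$ have finite means, IPA is consistent for every performance function.*

*ii) If (A5) holds, (A4) holds almost everywhere, and $\pi_a,\pi_b$ have finite means, then IPA started as in Theorem 3.1 is consistent for every $C^1$ performance function.*

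**Proof.** Let $Z_n=X_n$ in case i) and $Z_n=W_n$ in case ii). By induction, $Z_n$ is componentwise nondecreasing, so

$$E\int_a^b\|Z_n'(\theta)\|\,d\theta=E\|Z_n(b)-Z_n(a)\|.$$

The right side is bounded in $n\ge1$, because the laws of $Z_n(a)$ and $Z_n(b)$ are dominated by fixed multiples of $\pi_a$ and $\pi_b$.

In case i), Lemma 2.1 and Fatou's lemma give $\int m<\infty$, and Theorem 2.5 applies.

In case ii), the vectors $R_{n,k}$ are nonnegative, so $\|V_n\|\ge\sum_{k<N}\|R_{n,k}\|$ for $n\ge N$. Apply the ergodic theorem, let $N\to\infty$, and transfer the result to the run started from $\nu$. This gives $\liminf_n n^{-1}\sum_{i=1}^n\|W_i'(\theta)\|\ge M(\theta)$ a.s., for almost every $\theta$. Fatou's lemma yields $\int M<\infty$, and Theorem 3.1 applies. □

**Example 3.1.** Consider a queue in which service takes longer after a long wait:

$$W_{n+1}=[W_n+\theta\sigma_ng(W_n)-\xi_n]^+.$$

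Here $g:\mathbb R\to[0,1]$ is nondecreasing and Lipschitz, and $(\sigma_n)$, $(\xi_n)$ are independent i.i.d. nonnegative sequences. Suppose $a\ge0$, $E\sigma_0^2<\infty$ and $bE\sigma_0<E\xi_0<\infty$.

Take $\phi(x,u)=[x+u_1^+g(x)+u_2]^+$ and $U_n=(\theta\sigma_n,-\xi_n)$. Comparison with the ordinary queue having service times $b\sigma_n$ gives (A3) with $A=\{0\}$, and also finite steady-state means. So IPA is consistent. The recursion need not be convex, and during a busy period its slope $1+\theta\sigma_ng'(W_n)$ is at least one and may be arbitrarily large.

**Example 3.2.** Let $W_{n+1}=g(W_n,\theta)+\xi_n$ in $\mathbb R^d$, with i.i.d. nondegenerate Gaussian $\xi_n$. Suppose $g$ is bounded, $C^1$ and nondecreasing in every coordinate. Then (A5) holds with $O=\mathbb R^d$, and part ii) applies however steep $g$ is.

## 4 LIMITS OF CONSISTENCY

We now show what can go wrong when the integrability conditions of Theorems 2.5 and 2.6 are relaxed. One construction serves for both.

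### 4.1 A Family of M/G/1 Queues

Let $u_1,u_2,\dots$ be $C^1$ functions on $[a,b]$ with $|u_j|\le2^{2-j}$. Put $u=\sum_ju_j$ and $s_j=2^{j+1}(1+\sup|u_j'|)$. Define a random service-time function by

$$\sigma(\theta)=s_j\big(1+2^{j-3}u_j(\theta)\big)^{1/2}\quad\text{with probability }2^{-j}s_j^{-2},\quad j\ge1,$$

and by $\sigma\equiv0$ with the remaining probability. Each radicand lies in $[1/2,3/2]$, and $s_j\ge4$. Direct summation gives

$$\rho:=E\sigma\le\tfrac12,\qquad E\sigma^2=1+\frac u8\le\tfrac32,\qquad E\sup_\theta|\sigma'|<\infty,$$

$$E|\sigma'|\le\frac1{32}\sum_j|u_j'|,\qquad E[\sigma|\sigma'|]=\frac1{16}\sum_j|u_j'|.$$

In particular, $\rho$ is $C^1$, with $\rho'=E\sigma'$.

Let the $\sigma_n$ be i.i.d. copies of $\sigma$, and let the $\xi_n$ be independent unit exponentials. Set

$$W_0=0,\qquad W_{n+1}(\theta)=[W_n(\theta)+\sigma_n(\theta)-\xi_n]^+,$$

and take $f(x)=x$. Conditions (A1)–(A3) hold with $A=\{0\}$. Since $\xi_0$ has a density, (A4) holds at every $\theta$, and $P(J_0=0)>0$. The standard M/G/1 formulas (Asmussen 2003) give

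$$E\tau=\frac1{1-\rho}\le2,\qquad w=\frac{1+u/8}{2(1-\rho)}\le\tfrac32.\tag{18}$$

Almost surely, $W_n'=\sum_{i<n}\sigma_i'$ for $n<\tau$, and $W_\tau'=0$. Thus

$$\sum_{n=1}^\tau|W_n'|\le\sum_{i=0}^{\tau-1}|\sigma_i'|(\tau-1-i).$$

On $\{i<\tau\}$, given the past and the function $\sigma_i$, the number $\tau-1-i$ of further arrivals in the busy period has mean $(W_i+\sigma_i)/(1-\rho)$. The cycle formula therefore yields, at every $\theta$,

$$m\le\frac{w\,E|\sigma'|+E[\sigma|\sigma'|]}{1-\rho}\le\sum_j|u_j'|.\tag{19}$$

Now suppose that, at some $\theta$,

$$u_j'(\theta)=0\ \text{ for all }j,\qquad u'(\theta)=1.\tag{20}$$

Then $\sigma'(\theta)=0$ a.s., so the IPA estimate is a.s. zero for every run length. However, $\rho'(\theta)=0$, and (18) gives

$$w'(\theta)=\frac1{16(1-\rho(\theta))}\ge\frac1{16}.$$

### 4.2 Two Counterexamples

To arrange (20) on a large set, we use the classical approximation of a function by staircases that rise only in the gaps of a Cantor set.

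**Theorem 4.1.** *Let $0<\epsilon<1$, and let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Psi(t)/t\to0$ as $t\to\infty$. There is a queue of the above form on $[0,1]$ such that:*

*i) $m$ is finite everywhere, $\int_0^1\Psi(m(\theta))\,d\theta<\infty$, and $w$ is Lipschitz;*

*ii) at each $\theta$ in a set of measure greater than $1-\epsilon$, the IPA estimate is a.s. zero for every run length, while $w'(\theta)\ge1/16$.*

**Proof.** Choose $\epsilon_j>0$ with $\sum_j\epsilon_j<\epsilon$ and $\sum_j\epsilon_j\Psi(4/\epsilon_j)<\infty$. Start from $[0,1]$. At stage $j\ge1$, remove a central open gap of length $2^{1-j}\epsilon_j$ from each of the $2^{j-1}$ remaining intervals. The resulting Cantor set $C$ has measure $|C|>1-\epsilon$. Put $v(\theta)=|C\cap[0,\theta]|$.

Define $v_j$ by $v_j(0)=0$, with $v_j'$ a tent of height $2|C|/\epsilon_j$ on each stage-$j$ gap and zero elsewhere. Across each interval present just before stage $j$, both $v_j$ and $v$ increase by $2^{1-j}|C|$. Both are constant on the earlier gaps. They therefore agree at the endpoints of these intervals, and $v_j\to v$ uniformly.

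Set $v_0=0$ and $u_j=v_j-v_{j-1}$. For $j\ge2$, the functions $v_j$ and $v_{j-1}$ increase between the same values on each interval present just before stage $j-1$, and they agree elsewhere. Hence $|u_j|\le2^{2-j}$. This bound is immediate for $j=1$.

The sum $u=v$ is Lipschitz, so $w$ is Lipschitz by (18). Every $u_j'$ vanishes on $C$, while $v'=1$ almost everywhere on $C$. Thus (20) holds almost everywhere on $C$, which proves ii).

By (19), $m=0$ on $C$, and $m\le2v_j'\le4/\epsilon_j$ on the stage-$j$ gaps. These gaps have total length $\epsilon_j$, which proves i). □

At a single point, even boundedness of $m$ cannot replace (14).

**Theorem 4.2.** *There is a queue of the above form on $[-1,1]$ with $m\le1$ and $w\in C^1$ for which (2) fails at $\theta=0$.*

**Proof.** Choose continuous $\psi_j\ge0$, vanishing outside $(2^{-j},2^{2-j})$, with $\sum_{j\ge1}\psi_j=1$ on $(0,1]$. Put $u_j(\theta)=\int_0^\theta\psi_j(|t|)\,dt$. Then $|u_j|\le2^{2-j}$ and $u(\theta)=\theta$. Relations (18) and (19) give $w\in C^1$ and $m\le1$, and (20) holds at zero. □

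### 4.3 Remarks on the Earlier Conditions

The queue of Theorem 4.1 meets all the hypotheses of Theorem 3.5 of Glasserman and Glynn (1992), with integrability understood at each fixed $\theta$, as elsewhere in that paper:

- The inputs are i.i.d. $C^1$ functions with integrable Lipschitz moduli.
- The map $\phi(x,u)=[x+u]^+$ has modulus one in each argument and is a.s. differentiable along the path.
- The chain returns to the origin, where both partial derivatives of $\phi$ vanish with positive probability.
- The stationary state and derivative are integrable at every $\theta$, and $\sup_\theta E\tau(\theta)\le2$.

That theorem is therefore false as stated. Its proof bounds $E\|W_n'\|$ by the mean cycle length times the mean input modulus, but the cycle covering a fixed time is length-biased.

Theorem 2.5 provides a repair. Assume (A1)–(A3), and suppose $\|\phi(x,u)-\phi(y,v)\|\le\|x-y\|+\kappa\|u-v\|$. Then $\|X_n'\|\le\kappa\sum_{i<n}\|U_i'\|$. The Cauchy–Schwarz inequality and Wald's second identity give, for almost every $\theta$,

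$$m\le\kappa\,E\Big[\tau\sum_{i<\tau}\|U_i'\|\Big]\le2\kappa\,E[\tau^2]\,\big(E\|U_0'\|^2\big)^{1/2}.$$

So IPA is consistent whenever the last expression is integrable in $\theta$.

The convex case also follows under (A1)–(A3). Suppose the components of each $X_n$ are convex and every $\pi_\theta$ has a finite mean. For $a<s\le\theta\le t<b$,

$$\|X_n'(\theta)\|\le\frac{\|X_n(s)-X_n(a)\|}{s-a}+\frac{\|X_n(b)-X_n(t)\|}{b-t}.$$

Averaging over $n$ shows that $m$ is essentially bounded on $[s,t]$. Theorem 2.5 then gives (2) almost everywhere, which is the conclusion of Theorem 3.4 of Glasserman and Glynn (1992).
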